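# THE LIMITS OF LINEARIZATION IN GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let a function $f$ of $n$ variables have a nondegenerate maximum at $c$, and let $c$ be sought by the gradient method

$$x^{(m+1)}=x^{(m)}+h_m\nabla f(x^{(m)}).\tag{1}$$

The steps $h_m$ are commonly chosen by replacing $f$ with its quadratic approximation at $c$. Each step then multiplies the error along the $i$th principal axis by $1-h_m\lambda_i$, where $\lambda_i$ is the curvature along that axis. Crockett and Chernoff [5, Theorem 3] justified this replacement in one case. If the absolute values of all the factors stay below a fixed number less than one, then (1) converges from every starting point near $c$.

Their hypothesis excludes the long steps that make the method fast. The procedure they recommend [5, §4] uses steps as long as the reciprocal of the smallest curvature, so that only *products* of the factors are small. We ask how far their theorem extends to such steps. If a sequence of steps converges rapidly for every quadratic with curvatures between $1$ and $\kappa$, must it converge locally for every smooth function with such curvatures at $c$?

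Let $R$ be the best exponential rate attainable on these quadratics. For $\kappa\ge12$ the answer is as follows. *Every bounded sequence of steps whose rate on the quadratics is at least $(1-1/(5\kappa))R$ converges locally for all such functions with Lipschitz second derivatives. But there is a sequence of rate greater than $(1-8/\kappa)R$ which, for some analytic strongly concave functions of this class, fails to converge to $c$ from almost every starting point.*

The instability occurs in every dimension $n\ge2$, and it is generic among functions whose extreme curvatures are close to $1$ and $\kappa$. We also show that, for large $\kappa$, the margin has order $\beta/\kappa$ when the second derivatives are Hölder continuous with exponent $\beta$.

**2. Assumptions and notation.** Fix $\kappa>1$. We call $f$ *admissible* if it is of class $C^2$ near $c$, if $\nabla f(c)=0$, and if the characteristic values of $L=-\nabla^2f(c)$ satisfy

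$$\kappa\ge\lambda_1\ge\cdots\ge\lambda_n\ge1.$$

Corresponding orthonormal characteristic vectors are denoted by $\mu_i$. The more general metrics of [5] reduce to the Euclidean one by a linear change of variables. For $0<\beta\le1$, we write $f\in C^{2,\beta}$ if the second derivatives satisfy a Hölder condition with exponent $\beta$ near $c$.

A *schedule* is a bounded sequence of real steps $h_0,h_1,\dots$. Put

$$P_{s,m}(\lambda)=\prod_{s\le j<m}(1-h_j\lambda),\qquad \|P\|=\max_{1\le\lambda\le\kappa}|P(\lambda)|,\qquad R=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

Thus $\|P_{0,m}\|$ is the largest ratio of the $m$th error to the initial error over all admissible quadratics. The *deficiency* $\epsilon$ of the schedule is defined by

$$\limsup_{m\to\infty}\frac1m\log\|P_{0,m}\|=-(1-\epsilon)R.$$

The extremal property of the Chebyshev polynomials gives $\epsilon\ge0$. If $\epsilon<1$, the method converges geometrically for every admissible quadratic. We shall use the elementary relations

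$$\tanh\frac R2=\frac1{\sqrt\kappa},\qquad \frac R{\sqrt\kappa}\le\frac2{\kappa-1}.\tag{2}$$

A *round* $A$ is a finite sequence of steps, and $P_A(\lambda)$ is the product of its factors $1-h\lambda$. The point $c$ is *unstable* if there is a neighborhood $U$ of $c$ such that starting points arbitrarily close to $c$ give sequences which leave $U$. It is *asymptotically stable* if it is not unstable and (1) converges to $c$ from all nearby starting points. "Almost every" refers to Lebesgue measure.

**3. Schedules of small deficiency.** An error committed just before step $s$ is afterwards multiplied by $P_{s,m}(L)$, whereas the deficiency describes only $P_{0,m}$. One cannot estimate $P_{s,m}$ by direct division, since $P_{0,s}$ may vanish in the interval. However, a nearly optimal $P_{0,s}$ cannot be unusually small on a large set. This leads to the following bound.

THEOREM 1. *Let $K\ge1$ and $\epsilon\ge0$, and suppose that $\|P_{0,m}\|\le Ke^{-(1-\epsilon)Rm}$ for all $m$. Then for $0\le s\le m$ and $0<\tau\le1$,*

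$$\|P_{s,m}\|\le K^{\kappa/\tau}\exp\left\{\frac{\kappa\epsilon}{\tau}Rs-(1-\epsilon-\tau)R(m-s)\right\}.$$

When $\kappa\epsilon$ is small, the decay of the higher order terms of $f$ compensates for the growth of this bound with $s$.

THEOREM 2. *Let a schedule have deficiency $\epsilon$, and let $0<\beta\le1$ and $\sigma>0$ satisfy*

$$\kappa\epsilon<\beta\sigma(1-\epsilon-\sigma).\tag{3}$$

*For every admissible $f\in C^{2,\beta}$ there are a constant $C$ and a neighborhood of $c$ such that, for $x^{(0)}$ in this neighborhood and all $m$,*

$$|x^{(m)}-c|\le Ce^{-\sigma Rm}|x^{(0)}-c|.$$

*In particular, one may take $\sigma=1/2$ if $\kappa>2$ and $\epsilon\le\beta/(5\kappa)$, and any $\sigma<1$ if $\epsilon=0$.*

Both theorems are proved in Appendix 1. Neither requires a special ordering of the steps or a limiting distribution for them.

**4. A nearly optimal schedule which is unstable.** The restriction on $\epsilon$ in Theorem 2 is severe, but its order cannot be improved, even for analytic functions. The next theorem is proved in Appendices 2 and 3.

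THEOREM 3. *For every $\kappa\ge12$ there are a number $d_0>0$ and a schedule of deficiency less than $8/\kappa$, taking finitely many values in $(1/\kappa,1)$, with the following property. Let $f$ be an admissible $C^3$ function of $n\ge2$ variables such that*

(i) *$\lambda_n\le1+d_0$ and $\lambda_1\ge\kappa-d_0$;*

(ii) *$\lambda_n$ is simple, and no $\lambda_i$ is the reciprocal of a step;*

(iii) *$f'''(c)[\mu_n,\mu_n,\mu_1]\ne0$.*

*Then there is a neighborhood $U$ of $c$ such that the sequence (1) leaves $U$ for almost every $x^{(0)}\in U$. If $f$ is also real analytic on $\mathbb R^n$, then for almost every $x^{(0)}\in\mathbb R^n$ the sequence lies outside $U$ infinitely often.*

Among the functions satisfying (i), conditions (ii) and (iii) are open and dense conditions on the derivatives at $c$. With $d_0$ as chosen in the proof, an example is

$$f(x)=-\tfrac12(\kappa-d_0)x_1^2-\tfrac12(1+d_0)x_2^2+\alpha(1-\cos x_2)\sin x_1,\qquad 0<\alpha\le d_0/3.$$

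Its curvatures lie between $1$ and $\kappa$ at every point of the plane.

The schedule is built from two rounds $A$ and $B$. Within each round the steps increase, as recommended in [5]. The schedule is

$$A^{k_1}B^{k_1}A^{k_2}B^{k_2}\cdots,\qquad k_j=(j!)^2,\tag{4}$$

where a power denotes repetition. At the end of each block $A^{k_j}B^{k_j}$ it gives, on any quadratic, the same point as the periodic schedule $ABAB\cdots$. The periodic schedule converges locally for every admissible $f$, because $\|P_AP_B\|<1$.

The cause of the difference is roughly this. After $s$ steps taken from repetitions of $A$, the error is aligned with $\mu_n$, as in [5, Theorem 4], and has size about $e^{-Rs}$. For a quadratic, its $\mu_1$ component would be about $e^{-5Rs}$. The third derivative in (iii) holds this component at about $e^{-2Rs}$, the square of the error. The next $2s$ steps, taken from $B$, magnify it by about $e^{2Rs}$.

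**5. Dependence on smoothness.** The factor $\beta$ in Theorem 2 is also necessary. To show this we let two components feed each other in turn, so that many small losses accumulate. The proof is in Appendix 4.

THEOREM 4. *There is an absolute constant $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and $0<\beta\le1$, there are numbers $\lambda_1,\lambda_2\in[1,\kappa]$ and a schedule of deficiency less than $8\beta/\kappa$, taking finitely many values in $(1/\kappa,1)$, for which the origin is an unstable local maximum of the admissible $C^{2,\beta}$ function*

$$f(x)=-\tfrac12(\lambda_1x_1^2+\lambda_2x_2^2)+x_1x_2(x_1+x_2)|x|^{\beta-1}.$$

Let $\epsilon^*(\kappa,\beta)$ be the infimum of the deficiencies of those schedules for which asymptotic stability fails for some admissible $f\in C^{2,\beta}$. Theorems 2, 3 and 4 give

$$\frac{\beta}{5\kappa}\le\epsilon^*(\kappa,\beta)\le\frac{8\beta}{\kappa}$$

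for $\kappa\ge\kappa_0$ and $0<\beta\le1$, and also for $\kappa\ge12$ and $\beta=1$. In particular, for $\kappa\ge\kappa_0$ no positive margin serves for all admissible $C^2$ functions. We have not determined the best constants.

These bounds concern what can be inferred from the rate on quadratics alone. A slower schedule may be stable for other reasons, such as periodicity or the short steps of [5, Theorem 3].

**6. Bibliographical remarks.** Young [14] attained the rate $R$ on quadratics with Chebyshev steps. Their sensitivity to errors led to the special orderings of Lebedev and Finogenov [7] and of Reichel [13]. Agarwal, Goel and Zhang [1] bounded the intermediate products for the ordering of [7]. Theorem 1 instead deduces a bound from the initial products alone. General inequalities for factors of a polynomial, such as those of Borwein [4], lose a fixed exponential in the degree, which is too much here. The principle that a nearly extremal polynomial has regularly distributed zeros goes back to Erdős and Turán [6].

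Perron [11] discovered that a time-dependent system may be unstable although all solutions of its linearization decay exponentially. The mechanism of our examples is his. The step from Theorem 1 to Theorem 2 is the discrete form of a stability criterion of Malkin [10]. Leonov and Kuznetsov [8] survey both subjects. The case $\epsilon=0$ of Theorem 2 is close to Lyapunov's theorem on regular systems, and its interest is mainly that it covers asymptotically optimal schedules such as the arcsine schedules of [12]. To our knowledge, the margin of order $\beta/\kappa$ is new, as is the occurrence of Perron's effect for one fixed function under nearly optimal gradient steps.

Recent work on nonquadratic functions has mostly concerned global rates. Altschuler and Parrilo obtained partial acceleration for all smooth strongly convex functions [2], and the full rate $R$ with random steps for separable ones [3]. Liu and Ye [9] showed that the exponent of $\kappa$ in [2] is best possible for predetermined nonnegative steps. Their function is chosen after the number of steps is fixed, so their bound does not decide the behavior near the optimum of a given smooth function.

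**Appendix 1.** *Proof of Theorem 1.* The function

$$\lambda(\zeta)=\frac{\kappa+1}2+\frac{\kappa-1}4\left(\zeta+\frac1\zeta\right)$$

maps the unit circle onto $[1,\kappa]$, and $\lambda(-e^{-R})=0$. On the circle put

$$v(\zeta)=\log K-(1-\epsilon)Rs-\log|P_{0,s}(\lambda(\zeta))|\ge0.$$

The polynomial $\zeta^sP_{0,s}(\lambda(\zeta))$ has modulus $e^{-Rs}$ at $-e^{-R}$, and the logarithm of its modulus is subharmonic. Hence the Poisson integral of $v$ at $-e^{-R}$ is at most $\log K+\epsilon Rs$. The Poisson kernel at this point is at least $\tanh(R/2)=\kappa^{-1/2}$. The mean $\bar v$ of $v$ over the circle therefore satisfies

$$\bar v\le\sqrt\kappa\,(\log K+\epsilon Rs).$$

Apart from finitely many points of the circle, we have

$$\log|P_{s,m}(\lambda(\zeta))|\le v(\zeta)-(1-\epsilon)R(m-s).$$

Apply subharmonicity to $\zeta^{m-s}P_{s,m}(\lambda(\zeta))$ at a point with $|\zeta|=e^{-\tau R}$. There the Poisson kernel is at most $\coth(\tau R/2)\le\sqrt\kappa/\tau$, by the concavity of $\tanh$. Thus

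$$\log|P_{s,m}(\lambda(\zeta))|\le\frac{\sqrt\kappa}{\tau}\,\bar v-(1-\epsilon-\tau)R(m-s).$$

These points $\lambda(\zeta)$ form an ellipse surrounding $[1,\kappa]$. The maximum principle completes the proof.

*Proof of Theorem 2.* Here and below we take $c=0$. Increase $\epsilon$ slightly, preserving (3), so that the hypothesis of Theorem 1 holds for some $K$. With $\tau=1-\epsilon-\sigma$ we obtain

$$\|P_{s,m}\|\le K_1e^{\omega s-\sigma R(m-s)},\qquad K_1=K^{\kappa/\tau},\qquad \omega=\kappa\epsilon R/\tau<\beta\sigma R.$$

Write $\nabla f(x)=-Lx+F(x)$, where $|F(x)|\le M|x|^{1+\beta}$ near $0$. Then

$$x^{(m)}=P_{0,m}(L)x^{(0)}+\sum_{s<m}h_sP_{s+1,m}(L)F(x^{(s)}).\tag{5}$$

Suppose that $|x^{(s)}|\le2K_1e^{-\sigma Rs}|x^{(0)}|$ for $s<m$. For small $x^{(0)}$, equation (5) gives

$$e^{\sigma Rm}|x^{(m)}|\le K_1|x^{(0)}|+C'|x^{(0)}|^{1+\beta}\sum_{s\ge0}e^{(\omega-\beta\sigma R)s},$$

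where $C'$ is independent of $m$ and $x^{(0)}$. The series converges, so the right side is at most $2K_1|x^{(0)}|$ in a fixed neighborhood of $0$. The theorem follows by induction.

**Appendix 2.** *Construction of rounds.* The *potential* of a probability measure $\nu$ on $[1,\kappa]$ will mean

$$u(\lambda)=\int\log|1-\lambda/t|\,d\nu(t).$$

We parametrize the interval by $\lambda=\lambda(e^{i\phi})$, $0\le\phi\le\pi$, and put

$$y=\tan\frac\phi2=\sqrt{\frac{\kappa-\lambda}{\lambda-1}}.$$

LEMMA 1. *Let $g(Z)$ be a real rational function, bounded at infinity, whose poles lie in $\operatorname{Re}Z<0$. Suppose that*

$$w_g=1-\tfrac12(1+y^2)\operatorname{Re}g'(iy)\ge0.$$

*Then $w_g$ is bounded, $\nu=w_g\,d\phi/\pi$ is a probability measure, and its potential is continuous on the real line. On $[1,\kappa]$,*

$$u(\lambda)=-R-\operatorname{Re}g(iy)+g(\sqrt\kappa).$$

*Proof.* With $Z=(1-\zeta)/(1+\zeta)$ we have $g=\sum g_j\zeta^j$ in a neighborhood of the closed unit disc, with real coefficients. Since $\zeta\,dZ/d\zeta=-(1-Z^2)/2$, we have $w_g=1+\sum jg_j\cos j\phi$. For $0<|\zeta|\le1$,

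$$\log|\lambda(\zeta)-\lambda(e^{i\phi})|=\log\frac{\kappa-1}{4|\zeta|}-2\sum_{j\ge1}\frac{\operatorname{Re}\zeta^j}{j}\cos j\phi\tag{6}$$

in $L^2(d\phi)$. Integration against $\nu$ gives

$$\log\frac{\kappa-1}{4|\zeta|}-\operatorname{Re}g(Z)+g_0.$$

Subtract the value at $\zeta=-e^{-R}$, where $\lambda=0$ and $Z=\sqrt\kappa$. This proves the lemma.

LEMMA 2. *Let $\nu$ have no atoms, and let its potential $u$ be continuous on $[1,\kappa]$. Let $A$ consist of the reciprocals of the quantiles of $\nu$ at the levels $(j-\frac12)/N$, $1\le j\le N$, arranged in increasing order. As $N\to\infty$,*

$$N^{-1}\log|P_A(\lambda)|\le u(\lambda)+o(1)$$

*uniformly on $[1,\kappa]$. The left side tends to $u(\lambda)$ at each point outside the support of $\nu$.*

*Proof.* The empirical measures of the quantiles converge weakly to $\nu$, which gives the last assertion. For the first, replace $\log|1-\lambda/t|$ by its maximum with $-M$. This larger kernel is continuous, so its empirical means converge uniformly in $\lambda$ to a continuous function $u_M$. By Dini's theorem, $u_M\downarrow u$ uniformly as $M\to\infty$.

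We also need to prevent cancellation among the higher order terms. Suppose that $\nabla f(x)=-Lx+G(x)+o(|x|^p)$, where $p>1$ and $G$ is continuous and positively homogeneous of degree $p$. By (5), a round $A=(h_0,\dots,h_{N-1})$ sends $x$ to

$$P_A(L)x+\sum_{j<N}h_jP_{j+1,N}(L)\,G(P_{0,j}(L)x)+o(|x|^p).\tag{7}$$

Define

$$S_A(\lambda,\lambda')=\sum_{j<N}h_j|P_{0,j}(\lambda)|^pP_{j+1,N}(\lambda'),\qquad q_A(\lambda,\lambda')=\frac{S_A(\lambda,\lambda')}{|P_A(\lambda)|^p-P_A(\lambda')}.$$

If the $\mu_k$ component of $G(\xi\mu_i)$ is $T|\xi|^p$ for all real $\xi$, then at $x=\xi\mu_i$ the $\mu_k$ component of the sum in (7) is $TS_A(\lambda_i,\lambda_k)|\xi|^p$.

LEMMA 3. *Let $\lambda,\lambda'\ge1$ and $P_A(\lambda)\ne0$. As a function of the last step $h$ of $A$, the quantity $q_A(\lambda,\lambda')$ is not constant on any interval where it is defined.*

*Proof.* It has the form

$$\frac{C_1(1-h\lambda')+Ch}{C|1-h\lambda|^p-C_2(1-h\lambda')},\qquad C>0.$$

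The numerator is affine, and is nonzero at $h=1/\lambda'$. The denominator is strictly convex. Their ratio cannot be constant on an interval.

**Appendix 3.** *Proof of Theorem 3.*

*The two rounds.* Since $\kappa\ge12$, we have $R<0.6$. Take $g(Z)=4R^2/(R+Z)$. With $y^2=R^2v$,

$$w_g-1=\frac{2(1+R^2v)(1-v)}{(1+v)^2}.$$

This is at most $2$, and at least $-\frac14-2R^2>-1$. Lemma 1 therefore applies to both $g$ and $-g/2$. The resulting measures $\nu_A,\nu_B$ have potentials given by

$$u_A=-R+\eta-W,\qquad 2u_B=-2R-\eta+W,$$

where

$$W=\frac{4R^3}{R^2+y^2},\qquad \eta=\frac{4R^2}{R+\sqrt\kappa}.$$

The function $W$ increases from $0$ at $\lambda=1$ to $4R$ at $\lambda=\kappa$. Consequently

$$\max u_A=u_A(1)=-R+\eta,\qquad u_A+2u_B=-3R,\qquad 2u_A(1)+2u_B(\kappa)=\eta>0.\tag{8}$$

By (2), $\eta/R\le8/(\kappa+1)$. Fix $\epsilon_1$ with $\eta/R<\epsilon_1<8/\kappa$.

Contract both measures by the increasing affine map of $[1,\kappa]$ onto $[1+d,\kappa-d]$. As $d\to0$, the new potentials tend uniformly to the old ones on $[1,\kappa]$. On the smaller interval they are the old potentials, reparametrized and shifted by constants. They decrease strictly on $[1,1+d]$ and increase strictly on $[\kappa-d,\kappa]$. For small $d$, therefore, the first has its only maximum at $1$ and the second at $\kappa$.

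Fix a small $d$ and apply Lemma 2, with $N$ steps for $A$ and $2N$ for $B$. For large $N$, (8) gives

$$\|P_A\|<e^{-(1-\epsilon_1)RN},\qquad \|P_AP_B\|<e^{-3(1-\epsilon_1)RN},\tag{9}$$

$$P_A(1)^2|P_B(\kappa)|>1,\qquad \|P_AP_B\|<P_A(1)^2.\tag{10}$$

The positions of the maxima give

$$P_A(1)>\max_{[1+d,\kappa]}|P_A|,\qquad |P_B(\kappa)|>\max_{[1,\kappa-d]}|P_B|.\tag{11}$$

All zeros of both polynomials lie in $(1+d,\kappa-d)$.

Take $p=2$. By (10), $|P_A(\kappa)|<P_A(1)^2$ and $P_B(1)^2<1<|P_B(\kappa)|$, so $q_A(1,\kappa)$ and $q_B(1,\kappa)$ are defined. By Lemma 3, a small change in the last step of $A$ makes them unequal and preserves all the preceding properties.

Any initial segment of (4) can be grouped into copies of $A$, copies of $AB$, and fewer than $2N$ other steps. By (9), the deficiency is at most $\epsilon_1$.

Write $a_i=P_A(\lambda_i)$ and $b_i=P_B(\lambda_i)$. The moduli of both polynomials are monotonic on each of the two end intervals. By (10), (11) and continuity, we can choose $0<d_0<d$ so that (i) and (ii) imply

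$$\begin{gathered}
0<|a_i|<a_n<1\quad(i<n),\qquad 0<|b_i|\le|b_1|,\qquad 0<b_n<1,\\
a_n^2|b_1|>1,\qquad |a_i|<a_n^2\ \text{ whenever }|b_i|>1.
\end{gathered}\tag{12}$$

We can also ensure that $q_A\ne q_B$, where both are now evaluated at $(\lambda_n,\lambda_1)$. Put $T=\frac12f'''(0)[\mu_n,\mu_n,\mu_1]\ne0$.

*An exceptional set of measure zero.* Use the $\mu_i$ as axes and write $x=(x',x_n)$. Let $\Phi$ and $\Psi$ be the maps produced by $A$ and $B$. They are $C^2$ diffeomorphisms near $0$. Put $a_*=\max_{i<n}|a_i|$, and choose $\delta>0$ so that

$$a_*+2\delta<a_n-2\delta,\qquad a_n+\delta<1.$$

Set $\vartheta=(a_*+2\delta)/(a_n-2\delta)$. Let $U$ be a ball about $0$ on which $\Phi-D\Phi(0)$ has Lipschitz constant at most $\delta$, and on which $\Phi$ and $\Psi$ multiply distances by at least some $\gamma_0\in(0,1)$. Then $\Phi(U)\subset U$. One further restriction on the radius will be made at the end.

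Let $\mathcal C$ be the cone $|x'|\le|x_n|$. If the difference of two points of $U$ lies in $\mathcal C$, so does the difference of their images under $\Phi$. Its last coordinate is multiplied in modulus by at least $a_n-2\delta$. In particular $\Phi(\mathcal C\cap U)\subset\mathcal C$. For $x\in U\setminus\mathcal C$ we have $|(\Phi x)'|\le(a_*+2\delta)|x'|$.

Let $E_l=\{x\in U:\Phi^lx\notin\mathcal C\}$. For $x\in E_l$ the earlier iterates also lie outside $\mathcal C$, so $|\Phi^lx|=O((a_*+2\delta)^l)$. Two points of $E_l$ on a line parallel to $\mu_n$ are thus at distance $O(\vartheta^l)$. By Fubini's theorem, $E_l$ has measure $O(\vartheta^l)$.

Let $\mathcal X$ be the set of nonzero starting points whose iterates all remain in $U$. Put $l_j=k_j/j$. The number $m_j$ of rounds preceding block $j$ is at most $4l_j/j$. The points of $\mathcal X$ whose iterates lie in $E_{l_j}$ at the start of block $j$ form a set of measure

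$$O(\gamma_0^{-nm_j}\vartheta^{l_j}).$$

These bounds are summable. Hence, for almost every point of $\mathcal X$ and all large $j$, the iterate after the first $l_j$ rounds of block $j$ lies in $\mathcal C$. Its norm is at least $\gamma_0^{m_j+l_j}|x^{(0)}|=e^{-o(k_j)}$. We shall derive a contradiction for any such starting point, which will show that $\mathcal X$ has measure zero.

*The rounds $A$.* Let $z^{(l)}$ be the iterate after $l$ further rounds, $0\le l\le k_j-l_j$. It lies in $\mathcal C$, and $|z^{(l)}|$ decreases geometrically. We have

$$z_n^{(l+1)}=\bigl(a_n+O(|z^{(l)}|)\bigr)z_n^{(l)},$$

where the factor is at least $a_n-2\delta$. Thus $|z_n^{(l)}|$ is within constant factors of $a_n^l|z_n^{(0)}|$. The slopes $t_l=|(z^{(l)})'|/|z_n^{(l)}|$ satisfy $t_0\le1$ and $t_{l+1}\le\vartheta t_l+O(|z^{(l)}|)$. They tend to zero as $l\to\infty$, uniformly in $j$.

Fix $i$ with $|b_i|>1$, and put $\alpha_i=\frac12\partial_n^2\Phi_i(0)$. The ratios $v_l=z_i^{(l)}/(z_n^{(l)})^2$ satisfy

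$$v_{l+1}=\frac{a_iv_l+\alpha_i+o(1)}{a_n^2+o(1)}.$$

The error terms are bounded and tend to zero as $l\to\infty$, uniformly in $j$. The denominators are bounded away from zero. Since $|a_i|<a_n^2$ and $|v_0|\le e^{o(k_j)}$, the final ratio tends to $v_i^*=\alpha_i/(a_n^2-a_i)$ as $j\to\infty$. By (7), $v_1^*=Tq_A$.

Let $w$ be the iterate after the last round $A$ of block $j$, and let $\xi=w_n$. Using $a_n^2|b_1|>1$, we conclude that as $j\to\infty$,

$$\xi\to0,\qquad \xi^2|b_1|^{k_j}\to\infty,\qquad w=\xi\mu_n+o(\xi),\qquad w_i/\xi^2\to v_i^*\quad(|b_i|>1).\tag{13}$$

*The rounds $B$.* Put $b=|b_1|$, $D=D\Psi(0)$ and $w^{(l)}=\Psi^lw$. Choose $M$ so that $|\Psi x-Dx|\le M|x|^2$ near $0$. Set

$$C_0=1+\sum_{|b_i|>1}|v_i^*|,\qquad C_1=C_0+\frac{9M}{b-1},\qquad Q=|T(q_A-q_B)|>0.$$

Choose $\rho>0$ with $2C_1^2\rho\le1$ and $2MC_1^2\rho/(b-1)\le Q/3$. These constants do not change when $U$ is made smaller.

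Let $l^*$ be the largest integer with $\xi^2b^{l^*}\le\rho$. By (13), $l^*\to\infty$, and $l^*<k_j$ for large $j$. Also $|D^lw|\le2|\xi|+C_0\xi^2b^l$ for large $j$. We claim that

$$|w^{(l)}|\le2|\xi|+C_1\xi^2b^l\qquad(0\le l\le l^*).\tag{14}$$

Indeed, if (14) holds at all earlier indices, then

$$|w^{(l)}-D^lw|\le M\sum_{r<l}b^{l-1-r}\bigl(8\xi^2+2C_1^2\xi^4b^{2r}\bigr)\le\frac{9M}{b-1}\,\xi^2b^l,$$

which completes the induction.

The first coordinate satisfies

$$\frac{w_1^{(l^*)}}{\xi^2b_1^{l^*}}=\frac{w_1}{\xi^2}+\sum_{r<l^*}\frac{\Psi_1(w^{(r)})-b_1w_1^{(r)}}{\xi^2b_1^{r+1}}.\tag{15}$$

The first term on the right tends to $Tq_A$. For fixed $r$ we have $w^{(r)}=b_n^r\xi\mu_n+o(\xi)$, so by (7) the $r$th summand tends to $TS_B(\lambda_n,\lambda_1)b_n^{2r}b_1^{-r-1}$. The sum of these limits over $r\ge0$ is $-Tq_B$. By (14), the summands with $r\ge r_0$ contribute at most

$$\frac M{b-1}\bigl(8b^{-r_0}+2C_1^2\rho\bigr).$$

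Letting first $j$ and then $r_0$ tend to infinity, we see that (15) has modulus at least $Q/2$ for large $j$. Hence

$$|w^{(l^*)}|\ge\frac{Q\rho}{2b}.$$

If the radius of $U$ is less than this number, we have the desired contradiction.

*Analytic functions.* The argument applies, with the same $U$, to the schedule begun at any later block. If $f$ is analytic on $\mathbb R^n$, each map $x^{(0)}\mapsto x^{(m)}$ is analytic, and by (ii) its Jacobian is nonzero at $0$. It is therefore a local diffeomorphism almost everywhere, and inverse images of null sets are null. The starting points whose iterates eventually remain in $U$ thus form a countable union of null sets. This completes the proof.

**Appendix 4.** *Proof of Theorem 4.*

*The two rounds.* Put $p=1+\beta$ and $\theta=p^2$, so that $\theta\le4$ and $\theta-1\le3\beta$. Let

$$H=1.1R,\qquad d=0.6R,\qquad y_0=\sqrt R,$$

$$g_1(Z)=\frac{Hd}{d+Z},\qquad g_2(Z)=g_1(Z-iy_0)+g_1(Z+iy_0).$$

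We apply Lemma 1 to $\theta g_2-g_1$ and to $\theta g_1-g_2$. In checking its hypothesis and computing the potentials, $o(1)$ refers to $\kappa\to\infty$ and is uniform in $\beta$.

A term $g_1(Z-iy_*)$, with $y_*\in\{0,\pm y_0\}$, contributes to $w_g$ the amount

$$\frac{11}{12}(1+y^2)\operatorname{Re}\left(1+i\,\frac{y-y_*}d\right)^{-2}.$$

Replacing $1+y^2$ by $1$ changes this by at most $2y_0^2+2d^2=o(1)$. The resulting expression lies between $-11/96$ and $11/12$. It is $o(1)$ unless $|y-y_*|<y_0/2$, which holds for at most one of the three values of $y_*$. The coefficients of the terms are $-1$ and $\theta\le4$, so both densities are at least $1/12-o(1)$. Lemma 1 thus applies for large $\kappa$.

Put $W_k=\operatorname{Re}g_k(iy)-g_k(\sqrt\kappa)$ for $k=1,2$. The potentials are

$$u_A=-R+W_1-\theta W_2,\qquad u_B=-R+W_2-\theta W_1,$$

and so

$$\frac{\theta u_A+u_B}{\theta+1}=-R-(\theta-1)W_2,\qquad \frac{u_A+\theta u_B}{\theta+1}=-R-(\theta-1)W_1.$$

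We have $W_k\ge-2Hd/\sqrt\kappa$. By (2), both averages are at most

$$-R+\frac{7.92\,\beta R}{\kappa-1}<-\left(1-\frac{8\beta}\kappa\right)R\qquad(\kappa>100).\tag{16}$$

Let $\lambda_1$ and $\lambda_2$ correspond to $y=0$ and $y=y_0$. Then

$$u_A(\lambda_1),\ u_B(\lambda_2)=(0.1+o(1))R,\qquad u_A(\lambda_2),\ u_B(\lambda_1)=-(1+1.1\theta+o(1))R.\tag{17}$$

Choose $\kappa_0>100$ so that for $\kappa\ge\kappa_0$ the densities are positive and the terms $o(1)$ in (17) are less than $0.01$ in modulus. From now on $\kappa$ and $\beta$ are fixed.

Delete small neighborhoods of $\lambda_1$ and $\lambda_2$ from both measures and renormalize. By (6), the kernel of the potential depends continuously on $\lambda\in[1,\kappa]$ as an element of $L^2(d\phi)$. The new potentials are therefore continuous and as close as we please, uniformly, to the old ones. Apply Lemma 2 to obtain rounds $A$ and $B$ of the same large length.

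Number the rounds of the schedule from $0$, and put $s_j=\lfloor\theta^j\rfloor$. *Phase $j$* consists of the rounds numbered $s_j,\dots,s_{j+1}-1$. Use $A$ in the even phases and in round $0$, and $B$ in the odd phases. All limit points of the proportion of rounds $A$ lie between $1/(\theta+1)$ and $\theta/(\theta+1)$. By (16), the deficiency is less than $8\beta/\kappa$ if the approximations are close enough.

Put $a_i=P_A(\lambda_i)$ and $b_i=P_B(\lambda_i)$. By (17), we may also arrange that there are positive numbers $\omega,\Gamma,\Delta$ with

$$e^\omega<\min(|a_1|,|b_2|),\qquad \max(|a_2|,|b_1|)<1,$$

$$\max\left(\frac{|a_2|}{|a_1|^p},\frac{|b_1|}{|b_2|^p}\right)<e^{-\Delta}<e^{-\Gamma}<\min(|a_2|,|b_1|).\tag{18}$$

By Lemma 3, a small change in the last step of $A$ preserves these properties and the bound on the deficiency, and gives $|q_A-q_B|\ge3\gamma$ at both $(\lambda_1,\lambda_2)$ and $(\lambda_2,\lambda_1)$, for some $\gamma>0$.

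*One phase.* The nonquadratic part of $f$ is homogeneous of degree $2+\beta$ and smooth away from $0$, so $f\in C^{2,\beta}$. Its gradient $G$ equals $(0,|x_1|^p)$ on the first axis and $(|x_2|^p,0)$ on the second. Let $\Phi$ be the map produced by $A$, and put

$$X=x_1-q_A(\lambda_2,\lambda_1)|x_2|^p,\qquad Y=x_2-q_A(\lambda_1,\lambda_2)|x_1|^p.$$

Then $(X,Y)=x+O(|x|^p)$. As $x\to0$,

$$X(\Phi x)=a_1X+o(|X|+|Y|^p),\qquad Y(\Phi x)=a_2Y+o(|Y|+|X|^p).\tag{19}$$

To prove the first formula, use (7) and the definition of $q_A$. Apart from a term $o(|x|^p)$, the difference $X(\Phi x)-a_1X$ is a continuous homogeneous function of degree $p$ which vanishes on the second axis. In a narrow enough sector about that axis it is an arbitrarily small multiple of $|Y|^p$. Outside the sector it is $O(|x|^p)=o(|X|)$. The second formula follows in the same way.

Call $x\ne0$ *ready for $A$* if $|X|\ge\gamma|Y|^p$. Define readiness for $B$ by interchanging $A$ with $B$ and the index $1$ with $2$. Put $v=|Y|/|X|^p$. Let $U$ be a sufficiently small ball about $0$, of radius less than one. If $x\in U$ is ready for $A$, then (18) and (19) give

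$$|X(\Phi x)|\ge e^\omega|X|,\qquad |Y(\Phi x)|\le\max(|X|,|Y|),$$

$$v(\Phi x)\le e^{-\Delta}v(x)+\tfrac14\gamma(1-e^{-\Delta}).$$

The first two inequalities show that $\Phi x$ is again ready for $A$. Readiness also implies

$$|X|\ge C^{-1}|x|^p,\qquad v(x)\le C|x|^{1-\theta},$$

where $C$ denotes constants independent of $x$ and $j$. Finally, by (18), each of the two rounds multiplies norms in $U$ by at least $e^{-\Gamma}$.

Suppose that an even phase $j$ begins at a point ready for $A$, of norm at least $e^{-\Gamma s_j}$, and that its iterates remain in $U$. At its end the norm is at least $e^{-\Gamma s_{j+1}}$, and

$$v\le C\exp\{(\theta-1)\Gamma s_j-\Delta(s_{j+1}-s_j)\}+\gamma/4.$$

Since $s_{j+1}-s_j=(\theta-1)s_j+O(1)$ and $\Delta>\Gamma$, this is at most $\gamma/2$ for large $j$. For small $U$ the ratio $X/x_1$ is then close to one, so $|Y|\le\gamma|x_1|^p$. Hence

$$\bigl|x_2-q_B(\lambda_1,\lambda_2)|x_1|^p\bigr|\ge2\gamma|x_1|^p\ge\gamma\,\bigl|x_1-q_B(\lambda_2,\lambda_1)|x_2|^p\bigr|^p.$$

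Thus the next phase begins at a point ready for $B$. The same argument applies to odd phases.

*Escape.* Take a large even $J$. The point $(e^{-\Gamma s_J},0)$ is ready for $A$. Suppose that the iterates begun there at phase $J$ remain in $U$ forever. The preceding argument then applies to every later phase. If $e^{-t_j}$ is the norm at the start of phase $j$, the growth of $|X|$, or of its counterpart for $B$, gives

$$t_{j+1}\le pt_j-\omega(s_{j+1}-s_j)+C.$$

Divide by $p^{j+1}$ and sum. Since $s_{j+1}-s_j\sim(\theta-1)p^{2j}$, we find that $t_j$ is eventually negative. This is impossible in $U$, so the iterates leave $U$.

By (18), there is a positive $\Gamma'<\Gamma$ such that the local inverses of both rounds multiply norms near $0$ by at most $e^{\Gamma'}$. For large $J$ we can therefore follow the point $(e^{-\Gamma s_J},0)$ backwards through the first $s_J$ rounds. This gives a starting point of norm at most $e^{-(\Gamma-\Gamma')s_J}$ whose iterates leave $U$. Letting $J\to\infty$ proves the theorem.

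## References

1. N. Agarwal, S. Goel and C. Zhang, *Acceleration via fractal learning rate schedules*, arXiv:2103.01338 (2021).
2. J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule*, arXiv:2309.07879 (2023).
3. J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule*, preprint (2024).
4. P. B. Borwein, *Exact inequalities for the norms of factors of polynomials*, Canad. J. Math. **46** (1994), 687–698.
5. J. B. Crockett and H. Chernoff, *Gradient methods of maximization*, Pacific J. Math. **5** (1955), 33–50.
6. P. Erdős and P. Turán, *On the distribution of roots of polynomials*, Ann. of Math. **51** (1950), 105–119.
7. V. I. Lebedev and S. A. Finogenov, *Ordering of the iterative parameters in the cyclical Chebyshev iterative method*, USSR Comput. Math. and Math. Phys. **11** (1971), 155–170.
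8. G. A. Leonov and N. V. Kuznetsov, *Time-varying linearization and the Perron effects*, Internat. J. Bifur. Chaos **17** (2007), 1079–1107.
9. K. Liu and Y. Ye, *Silver rate is (almost) optimal for gradient descent: The strongly convex case*, arXiv:2609.26873 (2026).
10. I. G. Malkin, *Theory of stability of motion* (in Russian), Gostekhizdat, Moscow, 1952.
11. O. Perron, *Die Stabilitätsfrage bei Differentialgleichungen*, Math. Z. **32** (1930), 703–728.
12. L. Pronzato and A. Zhigljavsky, *Gradient algorithms for quadratic optimization with fast convergence rates*, Comput. Optim. Appl. **50** (2011), 597–617.
13. L. Reichel, *The application of Leja points to Richardson iteration and polynomial preconditioning*, Linear Algebra Appl. **154–156** (1991), 389–414.
14. D. Young, *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. and Phys. **32** (1953), 243–255.
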